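# Truncation and Sampling Give Near-Optimal Preemptive Schedules for Queueing Networks with Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamble and Walrand showed that an M/G/1 queue can be scheduled almost optimally without knowing the tail of its service time distribution. We prove the same for preemptive networks of multiserver stations with Poisson arrivals, fixed routes, independent service times and loads below one. Finite means suffice, and the constant in the error bound depends only on the largest load and the longest route.

We then replace the distributions by data. Suppose that the arrival rates are known, and that the service times have means at least 1 and bounded moments of order $\alpha\in(1,2]$. For given bounds on load and route length, $n$ samples of each distribution give a relative error of order $n^{-(\alpha-1)/2}$ in the expected total sojourn time, up to a factor polylogarithmic in $n$, the size of the network and the horizon. With no samples, a fixed network and an exponential horizon of mean $T$, the regret is $O(T^{(3-\alpha)/2}\log^2T)$. For $\alpha=2$ both exponents are optimal, the first for horizons up to $n$. The policies call a planner for known bounded distributions, whose running time we do not bound.

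## 1 Introduction

Take a queueing system in which jobs can be interrupted and resumed, and in which the service time of a job is learned only when it finishes. We wish to minimize the mean sojourn time. For one server with Poisson arrivals, the Gittins index policy is optimal [6, 17]. Its index depends on the whole service time distribution, including a tail about which data say very little. Kamble and Walrand [10] showed that this dependence is harmless. If the truncated jobs are scheduled optimally and their remainders are served last-come-first-served (LCFS) at low priority, the loss vanishes as the truncation level grows.

Recent work has made this line of thought statistical. Ramakrishna, Harlev and Scully [13] bound the loss of the Gittins policy of the empirical distribution in the M/G/1 queue. Gast, Gaujal and Obrecht [5] analyze a shifted version for bounded service times, and Moseley et al. [12] make the index robust to errors in the distribution. All of these results concern a single server, where the optimal policy is known. With several servers and general service times, optimality results are mostly confined to heavy traffic [16]. In a network, even the busy periods depend on the policy, and a priority rule can be unstable although every load is below one [15].

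For networks, learning algorithms have been analyzed in Markovian models, given a stabilizing policy [11] or a parametric prior with ergodicity conditions [1]. There are also general reductions from learning to planning for monotone stochastic problems [2, 7, 9, 20]. These concern bounded objectives, and their error grows polynomially with the number of random inputs. For continuous distributions they need structured policies or a strong form of monotonicity. To our knowledge, none of this work covers even the M/G/2 queue with heavy tails.

Is insensitivity to the tail special to the single server? And how much data does a large network require, when we cannot describe its optimal policy? We show that truncation works in every network of the class defined below. Moreover, for finite variance and given bounds on load, route length and moments, about $\varepsilon^{-2}$ samples of each distribution bring the cost within a factor $1+\varepsilon$ of the optimum. The size of the network and the horizon enter only through logarithms.

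### 1.1 An overview of the results

All our policies have the following form.

**Definition 1.** A *reservation policy* first gives each job a reserved service rate, possibly zero. Each station then offers its remaining capacity to its jobs, raising each to rate 1 while capacity lasts. It starts with the job that entered the *network* most recently.

The reservations come from a simulated network with known, bounded service times, run by any policy we like. Most real jobs finish no later than their simulated copies. The others rely on the remaining capacity, and their delay can be bounded in terms of the state that they found on arrival. This gives the truncation theorem (Theorem 1).

Samples raise a further difficulty. A policy about which we know nothing may react badly to a tiny error in its input distribution. We therefore make the simulated service times *exactly* independent, with *exactly* the planned distribution, although they are driven by real jobs of unknown distribution. The simulation is shown only the outcomes of comparisons between service times, and the probabilities of these outcomes are distribution-free. This gives the main result (Theorem 2). Theorem 3 dispenses with the initial samples, and Theorem 4 is a lower bound. Unlike the fixed index rules of [5, 13], the policy of Theorem 2 updates a table as it runs, and its guarantee is for finite horizons.

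Several ingredients have precedents. Serving the excess LCFS is the idea of [10]. Lemma 1 adapts the analysis of the shortest-in-system rule in [3], and emulation of a simulated network is used in [18]. Stochastically dominated empirical distributions appear in [8, 2]. The comparisons build on Rényi's representation of order statistics [14], on predictive probabilities for censored data [4], and on the independence of sequential ranks used in conformal prediction [19].

## 2 Model and Results

Station $j$ has $k_j\ge1$ unit-speed servers. Jobs of class $c$ arrive as a Poisson process of known rate $\lambda_c>0$, and $\lambda=\sum_c\lambda_c$. Each class follows a fixed route of at most $L$ stations, with repetitions allowed. A *step* $b=(c,l)$ is the $l$th visit on the route of class $c$. It takes place at station $j(b)$ and needs a positive service time $X_b$ with distribution $F_b$. There are $B$ steps, and all service times are independent. We write $X_{i,l}$ for the service times of job $i$ and $|X_i|$ for their sum. We assume that for some $\rho<1$,

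$$\sum_{b=(c,l):\,j(b)=j}\lambda_cE(X_b)\le\rho k_j\quad\text{for all }j,\qquad\text{and we put }\Gamma=(1-\rho)^{-L}. \tag{1}$$

A policy gives each job a rate in $[0,1]$, with total at most $k_j$ at station $j$. It observes classes, ages and completions, but not remaining service times. It may randomize and idle.

The network starts empty. Arrivals stop at an independent time $\zeta$ of mean $T$, which is constant or exponential and is observed when it occurs. The cost of a policy $u$ is $V(u)=E\sum_iS_i$, where $S_i$ is the sojourn time of job $i$. Let $V^*(F)$ be its infimum over all policies, including those that know $F=(F_b)$. Clearly

$$V^*(F)\ge T\sum_c\lambda_cE|X_c|. \tag{2}$$

A policy is *$\gamma$-optimal* for $F$ if its cost is at most $\gamma V^*(F)$. In auxiliary networks we allow zero service times. Policies selected as a function of data are taken to be selected measurably.

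### 2.1 Truncation

Let $\mathcal F_t$ contain any initial samples, the service times and private random variables of all jobs that have arrived by time $t$, and all other randomness used up to $t$. Imagine that the Poisson streams continue after $\zeta$. Let $A_j(t,x)$ be the total service time at station $j$ of the jobs that enter the network in $(t,t+x]$.

Given a stopping time $t$, a route $j_1,\dots,j_\ell$ and $\mathcal F_t$-measurable numbers $w_l\ge0$, put $x_0=0$ and

$$x_l=\inf\{x\ge x_{l-1}:\ x-x_{l-1}\ge w_l+A_{j_l}(t,x)/k_{j_l}\},\qquad D(t;w)=x_\ell .$$

**Lemma 1.** (a) $E[D(t;w)\mid\mathcal F_t]\le\Gamma\sum_lw_l$.

(b) Consider a job with this route that is present at time $t$ under a reservation policy. Say that service to another job *has precedence* if it is reserved or if that job entered later. Suppose that each $w_l$ is at least the job's remaining service time at step $l$, plus $1/k_{j_l}$ times the service with precedence that jobs present at $t$ will receive at $j_l$. Then the job leaves by time $t+D(t;w)$.

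*Proof.* (a) Every $x\le x_l$ satisfies $x\le x_{l-1}+w_l+A_{j_l}(t,x)/k_{j_l}$. Apply this at $x_l\wedge h$, use optional stopping and (1), and let $h\to\infty$. Conditionally on $\mathcal F_t$, this gives $(1-\rho)E(x_l)\le E(x_{l-1})+w_l$. Now iterate.

(b) Suppose that the job has finished step $l-1$ by time $t+x_{l-1}$ but has not finished step $l$ by $t+x_l$. Between these times, let $r$ be its rate and $o$ the total rate with precedence at its station. Either $r=1$ or $r+o=k_{j_l}$, so $r+o/k_{j_l}\ge1$. Integrating gives $x_l-x_{l-1}<w_l+A_{j_l}(t,x_l)/k_{j_l}$, which contradicts the definition of $x_l$. ∎

In particular, the policy with no reservations, which we call *plain LCFS*, satisfies $E(S_i\mid X_i)\le\Gamma|X_i|$. By (2) it is $\Gamma$-optimal.

**Definition 2 (Shadow-LCFS).** Let $v$ be a policy for distributions $G=(G_b)$. The scheduler simulates a second network run by $v$. In it, job $i$ has a *twin* with the same class and arrival time, and with service times $Y_{i,l}$. While a job and its twin are at the same step, the job's reserved rate is the rate of its twin. At other times it is zero. The policy $v$ sees only the simulated network.

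The $Y_{i,l}$ will be determined as the simulation runs. This is possible because of the following fact, which is immediate by induction on $l$.

> (∗) Suppose that $X_{i,h}\le Y_{i,h}$ for all $h<l$. When the twin has age $a$ at step $l$, the job has received at least $a\wedge X_{i,l}$ there. So the scheduler knows whether $X_{i,l}\le a$ and, if so, its value.

A job is *covered* if $X_{i,l}\le Y_{i,l}$ for all $l$. A covered job leaves no later than its twin.

**Lemma 2.** If $G_b$ is stochastically smaller than $F_b$ for every $b$, then $V^*(G)\le V^*(F)$.

*Proof.* In the network with distributions $G$, shadow any policy for $F$. When a job finishes a step, draw its twin's service time from its conditional law under the quantile coupling. Until then, (∗) shows that the twin cannot have finished that step. Every job is covered. ∎

We next bound the cost of uncovered jobs. Suppose that all $Y_{i,l}\le s$. For later use, allow the simulation to be discarded at a stopping time $\sigma$, with $\sigma<\zeta$ or $\sigma=\infty$. Sums over $i$ run over the arrivals before $\sigma\wedge\zeta$. Let $\tilde S_i$ be the time that twin $i$ spends in the simulation, and put

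$$\bar T=E(\sigma\wedge\zeta),\qquad\tilde V=E\sum_i\tilde S_i,\qquad X_i^s=\sum_l(X_{i,l}\wedge s).$$

Consider the jobs that are present at time $t$ and whose twins are also present. Let $W_j(t)$ be the sum of $X_{i,l}\wedge s$ over all steps of these jobs at station $j$. It bounds the reserved service at $j$ still to be received by jobs that have already arrived. By Lemma 1(b), whatever is reserved for later arrivals, a job arriving at $t_i$ has

$$S_i\le\bar S_i:=D(t_i;w),\qquad w_l=X_{i,l}+W_{j_l}(t_i-)/k_{j_l}.$$

Let $\varphi_i\ge0$ be a function of the class, service times and private random variables of job $i$, and let $\varphi_c$ denote its value for a generic job of class $c$. Lemma 1(a) and the compensation formula for Poisson arrivals give

$$E\sum_i\varphi_i\bar S_i\le\Gamma\Big[\bar T\sum_c\lambda_cE(\varphi_c|X_c|)+\beta(\varphi)\,\mathcal W\Big], \tag{3}$$

where

$$\beta(\varphi)=\max_j\frac1{k_j}\sum_{b=(c,l):\,j(b)=j}\lambda_cE(\varphi_c),\qquad
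\mathcal W=E\int_0^{\sigma\wedge\zeta}\sum_jW_j(t)\,dt .$$

Counting the contribution of each job to $\mathcal W$, we also have

$$\mathcal W\le E\sum_iX_i^s\min(\tilde S_i,\bar S_i)\le Ls\tilde V. \tag{4}$$

Now let $F^s_b$ be the law of $X_b\wedge s$. Call a job *long* if one of its service times exceeds $s$, and put

$$\delta(s)=\max\left\{\frac{\sum_c\lambda_cE(|X_c|;\text{long})}{\sum_c\lambda_cE|X_c|},\ \ s\,\beta(\mathbf 1_{\text{long}})\right\}.$$

Finite means imply that $\delta(s)\to0$ as $s\to\infty$.

**Theorem 1.** Assume (1). From any $\gamma$-optimal policy $v$ for $F^s$, one obtains a policy $u$ that uses only $F^s$ and satisfies

$$V(u)\le\gamma\big(1+(L+1)\Gamma\,\delta(s)\big)V^*(F).$$

The same holds when arrivals never stop and the cost is the long-run mean sojourn time $\limsup_{T\to\infty}(\lambda T)^{-1}E\sum_{t_i\le T}S_i$.

*Proof.* Shadow $v$. Put $Y_{i,l}=X_{i,l}\wedge s$ up to and including the first step with $X_{i,l}>s$. Draw the later $Y_{i,l}$ independently from $F^s$. By (∗) this can be implemented. The twins have independent service times with laws $F^s$, so $\tilde V\le\gamma V^*(F)$ by Lemma 2.

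A job that is not long is covered. Hence (2), (3) and (4), with $\varphi=\mathbf 1_{\text{long}}$ and $\sigma=\infty$, give

$$V(u)\le\tilde V+\Gamma\delta(s)V^*(F)+\Gamma L\delta(s)\tilde V .$$

For the long-run cost, apply the same estimates to the arrivals in $[0,T]$, divide by $\lambda T$ and let $T\to\infty$. The proof of Lemma 2 is unchanged. ∎

For the M/G/$k$ queue, $\delta(s)=E(X;X>s)/E(X)$. The factor lost is then $1+2\delta(s)/(1-\rho)$ for every $k$.

### 2.2 Scheduling from samples

From now on $F$ is unknown. We assume that $\lambda T\ge1$ and that, for a known $\alpha\in(1,2]$,

$$E(X_b)\ge1,\qquad E(X_b^\alpha)\le M\qquad\text{for all }b. \tag{5}$$

No density or other regularity is required. The letter $C$ denotes constants that depend only on $\alpha,M,\rho$ and $L$.

**Theorem 2.** Assume (1) and (5). From $2n$ independent samples of each $F_b$ one can construct finitely supported distributions $G$, and from any $\gamma$-optimal policy $v$ for $G$ a policy $u$, such that

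$$V(u)\le\gamma\Big(1+C\,\frac{\log^2m}{n^{(\alpha-1)/2}}\Big)V^*(F),\qquad m=2+n+B+\lambda T .$$

The expectation in $V(u)$ includes the samples.

The proof occupies this subsection. Put

$$\kappa=\Big(2+\frac{3\alpha}{\alpha-1}\Big)\log m,\quad\eta=\frac{6\kappa}{\sqrt n},\quad y_0=n^{-\alpha/4},\quad s=M^{1/\alpha}\sqrt n,\quad\varepsilon=\frac{\kappa^2}{n^{(\alpha-1)/2}} .$$

If $\eta>1/9$, then $\varepsilon$ is bounded below and plain LCFS suffices. So assume $\eta\le1/9$, which implies $5\eta+y_0<1$.

**Levels.** Fix a step $b$ and drop it from the notation. Give every sample and every service time an independent uniform label, which is used to break ties. The randomized probability transform assigns to each of them a *level* $\theta\in(0,1)$ such that $\theta^2$ is uniform and

$$X=q(\theta),\qquad q(y)=F^{-1}(1-y^2).$$

Larger items have smaller levels. The scheduler does not know the levels. The function $q$ is nonincreasing, and Markov's inequality gives $q(y)\le(M/y^2)^{1/\alpha}$. In particular $q(y_0)\le s$.

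Split the data into a first and a second sample of size $n$. For either one, let $e(y)$ be the fraction of its levels that are at most $y$. Call the sample *regular* if $|\sqrt{e(y)}-y|\le\eta$ for all $y\in[0,1]$.

The relative entropy between Bernoulli laws with means $a$ and $a'$ is at least $(\sqrt a-\sqrt{a'})^2$. So Chernoff's bound gives $P(|\sqrt{e(y)}-y|>\eta/2)\le2e^{-n\eta^2/4}$. Applying this at the multiples of $1/n$ and using monotonicity, we find that a sample is irregular with probability at most $2(n+1)e^{-\kappa}$.

**The planned distribution.** For $4\eta<y\le1$, let $g(y)$ be the $\lfloor n(y-2\eta)^2\rfloor$th largest value in the first sample. The function $g$ is nonincreasing. If the sample is regular, the level of this value lies in $[y-4\eta,y-\eta]$, so

$$q(y-\eta)\le g(y)\le q(y-4\eta). \tag{6}$$

Let $K'$ satisfy $P(K'<y)=(1-4\eta/y)^2$ for $4\eta\le y\le1$, with its remaining mass at 1. Define the *cutoff* $K=\max(K',4\eta+y_0)$. With $\Pi$ an independent uniform variable on $(0,1)$, let $G$ be the law of

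$$Y=g\big(\max(\sqrt\Pi,K)\big)\,\mathbf 1_{\{K<1\}} . \tag{7}$$

We have $P(\max(\sqrt\Pi,K')<y)=(y-4\eta)^2$, so this maximum can be represented as $\min(\theta+4\eta,1)$. For a regular first sample, (6) then gives $Y\le q(\max(\theta,y_0))$. Consequently, if all first samples are regular,

$$Y\le s\qquad\text{and, by Lemma 2,}\qquad V^*(G)\le V^*(F). \tag{8}$$

**The table.** For each step the scheduler keeps a sorted table of *entries*, initially the second sample. Below them is a dummy entry of level 1. A job may be *attached* to an entry that it is known to exceed. For a genuine entry $z$, let $R(z)$ be the number of entries at or above $z$, plus the number of jobs attached to these entries.

Each job draws an independent cutoff for each of its steps on arrival. We shadow $v$ and determine the twin's service time at each step as follows.

**Definition 3 (Rank procedure).** If the job was *released* at an earlier step, draw $Y$ independently from $G$. Otherwise, if $K=1$, put $Y=0$ and release the job. In the remaining case, attach the job to the dummy entry, put $p=1$, and repeat:

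1. If $\sqrt p\le K$, put $Y=g(K)$, release the job and stop. The job stays attached where it is.
2. Wait until the twin has age $g(\sqrt p)$. Let $z$ be the entry that is then immediately above the job's point of attachment. Put $p'=pR(z)/(R(z)+1)$, and compare the job with $z$.
3. If the job is smaller, make it a new entry immediately below $z$. Draw $\Pi$ uniformly from $(p',p)$, define $Y$ by (7) and stop.
4. If the job is larger, move its attachment to $z$ and replace $p$ by $p'$.

Since $g$ is nonincreasing, the value given to $Y$ is never below the twin's current age.

Call a comparison *feasible* if $z$ exists and its value is at most $g(\sqrt p)$. If a feasible comparison finds the job smaller, then $X\le g(\sqrt p)\le Y$. So as long as all comparisons are feasible, (∗) applies to every job that has not been released. The scheduler then knows the outcome of each comparison and the value of each new entry.

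The policy $u$ follows the procedure until the first infeasible comparison, if there is one. From then on it makes no reservations.

For the analysis we use an *ideal process*, in which an oracle answers every comparison and reservations continue. If $z$ does not exist, the ideal process draws $\Pi$ uniformly from $(0,p)$, uses (7) and releases the job. This process is adapted to $(\mathcal F_t)$, so (3) and (4) apply to it when the first samples are regular.

By the *history* we mean the first samples, the arrival times and classes, $\zeta$, the cutoffs, the auxiliary draws made so far, and the outcomes of the comparisons so far. The history determines the simulation and the next comparison. Assign to an item of level $\theta$ the *height* $-\log\theta^2$, which is a standard exponential variable.

**Lemma 3.** In the ideal process, conditionally on the history at any stage, the following variables are independent:

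- the gap in height between each genuine entry $z$ and the entry below it, which is exponential with rate $R(z)$;
- the excess in height of each attached job over its entry, which is exponential with rate 1.

Moreover, conditionally on the first samples, the simulation has the law of the network with distributions $G$ run by $v$.

*Proof.* Regard all jobs that have not yet been compared as attached to the dummy entry. Initially the first assertion is Rényi's representation: the successive gaps between $n$ independent standard exponential variables are independent exponentials with rates $n,n-1,\dots,1$.

A comparison involves one gap $\xi$ of rate $R=R(z)$ and one excess $\chi$ of rate 1. Given $\chi>\xi$, the variables $\xi$ and $\chi-\xi$ are independent exponentials with rates $R+1$ and 1. Given $\chi<\xi$, the variables $\chi$ and $\xi-\chi$ are independent exponentials with rates $R+1$ and $R$. These are the rates required after items 4 and 3 of the procedure, respectively. No other gap, excess or count changes. The first assertion follows by induction. In particular, given the history, the job is found smaller with probability $1/(R+1)$.

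Now consider a second experiment, in which every job has an independent uniform $\Pi$ for every step from the outset. A comparison is declared to find the job smaller exactly when $\Pi>p'$. Before the comparison, $\Pi$ is conditionally uniform on $(0,p)$. So this outcome has probability $1-p'/p=1/(R+1)$, and given the outcome, $\Pi$ is uniform on $(p',p)$. The two experiments therefore produce histories with the same law. In the second one, the service times (7) are independent, have laws $G$, and are independent of the arrivals. ∎

The next lemma shows that $\sqrt p$ tracks the true level, however $v$ interleaves the jobs.

**Lemma 4.** Let $\Omega$ be the event that all $2B$ samples are regular and that, at every comparison of the ideal process, $z$ exists and

$$\sqrt p-\eta\le\theta(z)\le\sqrt{p'}+\eta. \tag{9}$$

Then $P(\Omega^c)\le\big(4(n+1)B+2nL\lambda T\big)e^{-\kappa}$.

*Proof.* Fix a job and one of its steps. At its $h$th comparison, let $R_h$ be the count and $\xi_h$ the gap involved. At that moment, $\xi_1,\dots,\xi_{h-1}$ are sums of gaps below the point of attachment. By Lemma 3, given these variables and the history, $\xi_h$ is exponential with rate $R_h$. Hence, for $|t|\le R_h/2$, the conditional mean of $e^{t(\xi_h-1/R_h)}$ is at most $e^{t^2/R_h^2}$.

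Fix an integer $r\in[4,n]$. Take $t=\pm\sqrt r$ and apply the maximal inequality for nonnegative supermartingales. Except with probability $2e^{-\kappa}$, the following holds for every $H$:

$$\min_{h\le H}R_h\ge r\ \text{ and }\ \sum_{h\le H}\frac1{R_h}\le\kappa\quad\Longrightarrow\quad\Big|\sum_{h\le H}\Big(\xi_h-\frac1{R_h}\Big)\Big|\le\frac{2\kappa}{\sqrt r}. \tag{10}$$

Here we used that the hypotheses imply $\sum t^2/R_h^2\le\kappa$. A union bound over $r$, the jobs, their steps and the samples gives the stated probability. It remains to deduce (9) from (10) and regularity. We use induction on $H$.

Before comparison $H$, put $y=\sqrt p$, so that $y>K>4\eta$. The point of attachment has level at least $y-\eta$, by induction or because it is the dummy entry. By regularity, at least $n(y-2\eta)^2\ge ny^2/4$ entries of the second sample lie above it. Hence $z$ exists, and $R_h\ge r:=\lceil ny^2/4\rceil\ge4$ for all $h\le H$. Also

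$$\sum_{h\le H}1/R_h\le2\log(1/p)+1\le2\log n+1\le\kappa .$$

So (10) applies. The sum $\sum_{h\le H}\xi_h$ equals $-\log\theta(z)^2$. The sum $\sum_{h\le H}1/R_h$ is within $\kappa/(2r)$ of $-\log p'$, which is within $1/r$ of $-\log p$. For both $\pi=p$ and $\pi=p'$ we obtain

$$\big|\log(\theta(z)^2/\pi)\big|\le3\kappa/\sqrt r\le\eta/y\le1/4 .$$

Therefore $|\theta(z)-\sqrt\pi|\le y(e^{\eta/(2y)}-1)\le\eta$, which gives (9). ∎

*Proof of Theorem 2.* On $\Omega$, inequalities (6) and (9) show that every comparison is feasible. So $u$ coincides with the ideal process there. Define

$$\varphi_i=\mathbf 1\{K_{i,l}\ge\theta_{i,l}-\eta\text{ for some }l\}.$$

This depends only on the job's own service times, labels and cutoffs.

On $\Omega$, every released job has $\varphi_i=1$. This is clear if $K=1$. Otherwise the job exceeded an entry $z$ at a comparison with $\sqrt{p'}\le K$, and so $\theta<\theta(z)\le K+\eta$. Thus on $\Omega$ a job with $\varphi_i=0$ is covered, and when $\sigma=\infty$ every job satisfies

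$$S_i\le\tilde S_i+\varphi_i\bar S_i. \tag{11}$$

We bound the terms of (3) in turn, for fixed regular first samples and any $\sigma$.

First, put $y_1=5\eta+y_0$. For $\theta>y_1$ we have $P(K\ge\theta-\eta\mid\theta)\le8\eta/(\theta-\eta)\le10\eta/\theta$. The density of $\theta$ is $2\theta$. So at a single step,

$$P(K\ge\theta-\eta)\le y_1^2+20\eta\le C\eta$$

and

$$E(X;K\ge\theta-\eta)\le M^{1/\alpha}\Big(\int_0^{y_1}2\theta^{1-2/\alpha}d\theta+20\eta\int_{y_1}^1\theta^{-2/\alpha}d\theta\Big)\le Cy_1^{2-2/\alpha}\Big(1+\log\frac1{y_1}\Big).$$

The last expression is at most $C\varepsilon$, because $y_0\le y_1\le C\kappa y_0$. By independence of the steps,

$$E(\varphi_c)\le C\eta,\qquad E(\varphi_c|X_c|)\le C\varepsilon. \tag{12}$$

By (1) and (5), $\beta(\psi)\le\max_cE(\psi_c)$ for every $\psi$. Hence $\beta(\varphi)\le C\eta$.

Next we bound $\mathcal W$ in terms of itself. Let $\psi_i=X_i^s\mathbf 1\{|X_i|>a\}$. Then $E(\psi_c)\le L^2Ma^{1-\alpha}$ and $E(\psi_c|X_c|)\le L^2Ms^{2-\alpha}$. By (4) and (3),

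$$\mathcal W\le a\tilde V+E\sum_i\psi_i\bar S_i\le a\tilde V+\Gamma L^2M\big(\lambda\bar Ts^{2-\alpha}+a^{1-\alpha}\mathcal W\big).$$

Choose $a$ so that $\Gamma L^2Ma^{1-\alpha}=1/2$. Since $\mathcal W$ is finite by (4), we get $\mathcal W\le C(\tilde V+\lambda\bar Ts^{2-\alpha})$. As $\eta s^{2-\alpha}\le C\varepsilon$, a second use of (3) gives

$$E\sum_i\varphi_i\bar S_i\le C\varepsilon(\tilde V+\lambda\bar T). \tag{13}$$

Finally, let $N$ be the number of jobs and $Z$ their total service time. A reservation policy works at total rate at least 1 whenever a job is present, so $\sum_iS_i\le NZ$. Minkowski's inequality, applied given $N$, yields $\|NZ\|_\alpha\le C(\lambda T)^2$. By Lemma 4 and the choice of $\kappa$, we have $P(\Omega^c)^{1-1/\alpha}\le Cm^{-3}$. Hölder's inequality now gives

$$E(NZ+\lambda\zeta;\Omega^c)\le C/m. \tag{14}$$

Take $\sigma=\infty$. For regular first samples, Lemma 3 and (8) give $\tilde V\le\gamma V^*(F)$. Also $\lambda T\le V^*(F)$ by (2). Combining (11), (13) and (14) proves the theorem. ∎

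### 2.3 Scheduling without samples

The scheduler can also collect its samples as it works. It must then change plans in a network that need not be empty. In this subsection $\zeta$ is exponential, and $C$ may also depend on the network and its arrival rates, but not on $F$ or $T$.

**Theorem 3.** Let $\zeta$ be exponential with known mean $T\ge\max(2,1/\lambda)$. There is a policy $u$, using no initial samples, such that for all $F$ satisfying (1) and (5),

$$V(u)-V^*(F)\le C\,T^{(3-\alpha)/2}\log^2T .$$

We first find plans that can be abandoned cheaply.

**Lemma 5.** Let $G$ have bounded support, let $\tau>0$, and put $\tilde\nu=(V^*(G)+1)/T$. There are a policy $v$ for $G$ and a stopping time $\sigma\ge\tau$ such that $\bar T\le2\tau$, $\tilde V\le\tilde\nu\bar T$, and at most $2\tilde\nu$ jobs are present at $\sigma$ when $\sigma<\zeta$.

*Proof.* Take a policy of cost at most $\tilde\nu T$. Call a time before $\zeta$ *quiet* if at most $2\tilde\nu$ jobs are present. The expected amount of quiet time is at least $T/2$.

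Cut the trajectory into pieces. Each piece ends at the first quiet time that is at least $\tau$ after its start, and the last piece never ends. A piece contains at most $\tau$ units of quiet time. So the expected number $\bar H$ of pieces satisfies $T/(2\tau)\le\bar H\le1+T/\tau$.

Draw an index $h$ and a past up to the start of piece $h$ from the law $P(\text{piece }h\text{ exists},\ \text{past}\in\cdot)/\bar H$. Let $v$ continue the original policy from this imaginary past, idling in place of serving the imaginary jobs. Let $\sigma$ be the end of the piece. The arrivals and $\zeta$ are memoryless, so $\bar T=T/\bar H$ and $\tilde V\le\tilde\nu T/\bar H$. ∎

*Proof of Theorem 3.* Put $\nu=V^*(F)/T$. Plain LCFS shows that $\nu\le C$.

**The policy.** Use successive blocks $h=0,1,\dots,\lceil\log_2T\rceil$, with

$$\tau_h=2^h,\qquad n_h=\lfloor\tau_h\min_c\lambda_c/16\rfloor .$$

The samples $\omega_h$ for block $h$ are the service times of the first $2n_h$ jobs of each class, with fresh tie-breaking labels. Call $h$ *early* if $h<2$, or $n_h=0$, or the value of $\eta$ for $n=n_h$ exceeds $1/9$. Block $h$ is *planned* if $h$ is not early and all its sample jobs have left when it starts.

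A planned block applies the policy of Section 2.2 to the jobs that arrive during it. It uses the pair $(v,\sigma)$ of Lemma 5 with $\tau=\tau_h$. At $\sigma$ it cancels its reservations, and the next block starts. After an infeasible comparison the block never ends. In the last block we take $\sigma=\infty$ and any $v$ of cost at most $V^*(G)+1$. These also satisfy the conclusions of Lemma 5.

Any other block is *plain*. It makes no reservations and lasts for $\tau_h$, or forever if it is the last. Its jobs cost at most $C\tau_h$ in expectation. Note that jobs left over from earlier blocks never delay those of later blocks.

**One planned block.** Suppose for now that its samples $\omega$ are fresh, and drop the index $h$. Let $\ell$ be the length of the block, stopped at $\zeta$. A job with $\varphi_i=0$ has all its levels above $y_0$, and hence all its service times at most $s$. On $\Omega$, such a job is present at $\sigma$ only if its twin is. The work left by the block is then at most

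$$U=2\tilde\nu Ls+\sum_i\varphi_i|X_i| .$$

On $\Omega$, define the *charge*

$$Q=\sum_i\tilde S_i+\sum_i\varphi_i\bar S_i+\mathbf 1_{\{\sigma<\zeta\}}\sum_{i:\text{ twin present at }\sigma}D_i(\sigma;U,\dots,U),$$

where $D_i$ refers to the route of job $i$. Off $\Omega$, put $Q=NZ$, counting all arrivals from the start of the block to $\zeta$. By Lemma 1(b), $Q$ bounds the total sojourn time of the block's jobs. It does not depend on the decisions of later blocks.

For regular first samples, $\tilde\nu\le\nu+1/T$. In the ideal process the first sum has mean at most $\tilde\nu\bar T$, and by (13) the second has mean at most $C\varepsilon\tau$. By (12), $E(U)\le C(s+\varepsilon\tau)\le C\varepsilon\tau$. By Lemma 1(a), the third sum therefore has mean at most $C\varepsilon\tau$ as well. The actual and ideal lengths agree on $\Omega$. Using (14), we obtain

$$E\,\Delta(\omega)\le C\varepsilon\tau,\qquad\text{where }\Delta(\omega)=E(Q-\nu\ell\mid\omega). \tag{15}$$

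We also have $\Delta(\omega)\ge0$. Indeed, repeating the block indefinitely with the same $\omega$ is an admissible policy. The lengths add up to $\zeta$, so by memorylessness the expected number of repetitions is $T/E(\ell\mid\omega)$. Hence $\nu T\le T\,E(Q\mid\omega)/E(\ell\mid\omega)$.

**Summing over blocks.** In the actual policy, the event that block $h$ starts and is planned depends on $\omega_h$. Since $\Delta\ge0$, we may drop the indicator of this event and apply (15). The block lengths add up to $\zeta$, so

$$V(u)-V^*(F)\le C\sum_h\Big(\tau_h^{(3-\alpha)/2}\log^2T+\tau_hP(\text{block }h\text{ starts and is plain})\Big). \tag{16}$$

Early blocks have $\tau_h\le C\log^2T$, so their second terms add up to at most $C\log^2T$.

Suppose that $h$ is not early and that block $h$ starts. Then block $h-1$ started at a time $t'\ge\tau_h/4$ and lasted at least $\tau_h/2$. By Chebyshev's inequality, the sample jobs all arrive by time $\tau_h/4$, except with probability $C/\tau_h$. Let $U'$ be the work present at $t'$, taken to be zero if block $h-1$ never starts. Apply Lemma 1 at $t'$ to each route, with all $w_l=U'$. Markov's inequality gives

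$$P(\text{block }h\text{ starts and is plain})\le C\big(1+E(U')\big)/\tau_h .$$

The work $U'$ is at most the sum of the amounts left by the blocks $f\le h-2$ when they ended. By the bound on $E(U)$ and (14), a planned block contributes at most $C\tau_f^{(3-\alpha)/2}\log^2T$ in expectation. A plain block contributes at most

$$\sum_c\lambda_c\int_0^{\tau_f}E\big[|X_c|\min(1,\Gamma|X_c|/t)\big]dt\le C\tau_f^{(3-\alpha)/2},$$

where we used $\min(1,x)\le x^{(\alpha-1)/2}$. Thus $E(U')\le C\tau_h^{(3-\alpha)/2}\log^2T$. Substituting in (16) and summing the geometric series completes the proof. ∎

### 2.4 A lower bound

**Theorem 4.** Consider one server and two classes, each with a single step and arrival rate $1/4$. There is an absolute constant $c>0$ with the following property. For $T\ge4$, $n\ge0$ and every policy that is given $2n$ samples per class, there are exponential distributions $F$, with means in $[1,4/3]$, such that

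$$V(u)\ge\big(1+c/\sqrt{n+T}\big)V^*(F).$$

*Proof.* Let $0<d\le1/4$. Under $P_i$, $i=1,2$, class $i$ has service rate 1 and the other class has rate $1-d$. Let $U_i(t)$ be the work of class $i$ under the policy. Let $U_i^0(t)$ be its value when class $i$ has preemptive priority, and let $U^0(t)$ be the total work under a non-idling policy. Then

$$\Lambda_i:=U_i-U_i^0\ge0,\qquad\Lambda_1+\Lambda_2\ge J:=U^0-U_1^0-U_2^0\ge0 .$$

Remaining service times are exponential. So under $P_i$ the mean number of jobs is $(1-d)E_i(U_1+U_2)+d\,E_i(U_i)$. Comparing with the policy that gives priority to class $i$, we get

$$V(u)-V^*(F)\ge d\int_2^TE_i\,\Lambda_i(t)\,dt .$$

Fix $t\in[2,T]$. Consider the event that $\zeta\ge t$ and each class has an arrival of size greater than 2 in $[t-2,t-1]$. Its probability is at least an absolute constant $p_0>0$. On this event $J$ grows at rate 1 throughout $[t-1,t]$, so $\Lambda_1(t)+\Lambda_2(t)\ge1$.

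The relative entropy between the two laws of the samples and the input up to time $T$ is $O(d^2(n+T))$. Take $d$ to be a small constant times $(n+T)^{-1/2}$. By Pinsker's inequality their total variation distance is then at most $p_0/2$. It follows that

$$P_1(\Lambda_1(t)\ge1/2)+P_2(\Lambda_2(t)\ge1/2)\ge p_0/2 .$$

The two excess costs therefore add up to at least $d(T-2)p_0/4$. Plain LCFS shows that $V^*(F)=O(T)$ in both cases, and the claim follows. ∎

So for $\alpha=2$, Theorem 2 is optimal up to logarithms when $4\le T\le n$. Taking $n=0$ shows that Theorem 3 is optimal up to logarithms in its dependence on $T$.

## 3 Conclusion

Near-optimal preemptive scheduling needs no detailed knowledge of the tails in any stable network with Poisson arrivals, fixed routes and independent service times. Under the moment condition (5), and for given bounds on load and route length, it needs a number of samples per distribution that grows only polylogarithmically with the network and the horizon. Neither proof uses any structure of the optimal policy, so any approximation guarantee for known bounded distributions carries over.

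Several questions remain open. We have not shown that the exponents are optimal for $\alpha<2$, and we do not expect them to be. Our constants grow exponentially with the route length. We also do not know whether the relative error in Theorem 3 can be made independent of the size of the network, up to logarithms.

## References

1. Adler, S., Subramanian, V. (2023). Bayesian learning of optimal policies in Markov decision processes with countably infinite state-space. NeurIPS.
2. Agarwal, A., Ghuge, R., Nagarajan, V., Zhuo, Z. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.
3. Andrews, M., Awerbuch, B., Fernández, A., Leighton, T., Liu, Z., Kleinberg, J. (2001). Universal-stability results and performance bounds for greedy contention-resolution protocols. Journal of the ACM, 48(1), 39–69.
4. Berliner, L. M., Hill, B. M. (1988). Bayesian nonparametric survival analysis. Journal of the American Statistical Association, 83, 772–779.
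5. Gast, N., Gaujal, B., Obrecht, A. (2026). Scheduling jobs with unknown size distribution in a M/G/1 queue: the shifted empirical Gittins. arXiv:2606.24703.
6. Gittins, J. C. (1989). Multi-armed Bandit Allocation Indices. Wiley.
7. Guo, C., Huang, Z., Tang, Z. G., Zhang, X. (2021). Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. COLT.
8. Guo, C., Huang, Z., Zhang, X. (2019). Settling the sample complexity of single-parameter revenue maximization. STOC.
9. Hu, T., Ghuge, R. (2026). Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.
10. Kamble, V., Walrand, J. (2013). Approximately optimal scheduling of an M/G/1 queue with heavy tails. arXiv:1303.0038.
11. Liu, B., Xie, Q., Modiano, E. (2020). RL-QN: a reinforcement learning framework for optimal control of queueing systems. arXiv:2011.07401.
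12. Moseley, B., Newman, H., Pruhs, K., Zhou, R. (2025). Robust Gittins for stochastic scheduling. ACM SIGMETRICS Performance Evaluation Review, 53(1), 166–168.
13. Ramakrishna, S., Harlev, A., Scully, Z. (2026). Empirical Gittins for data-driven M/G/1 scheduling with arbitrary job size distributions. ACM SIGMETRICS.
14. Rényi, A. (1953). On the theory of order statistics. Acta Mathematica Academiae Scientiarum Hungaricae, 4, 191–231.
15. Rybko, A. N., Stolyar, A. L. (1992). Ergodicity of stochastic processes describing the operation of open queueing networks. Problems of Information Transmission, 28, 199–220.
16. Scully, Z., Grosof, I., Harchol-Balter, M. (2020). Optimal multiserver scheduling with unknown job sizes in heavy traffic. arXiv:2003.13232.
17. Scully, Z., Harchol-Balter, M. (2021). The Gittins policy in the M/G/1 queue. arXiv:2111.10703.
18. Shah, D., Walton, N. S., Zhong, Y. (2014). Optimal queue-size scaling in switched networks. Annals of Applied Probability, 24(6), 2207–2245.
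19. Vovk, V., Gammerman, A., Shafer, G. (2005). Algorithmic Learning in a Random World. Springer.
20. Zhuo, Z., Nagarajan, V. (2026). Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.
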